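\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE Random projections for trust region subproblems:\\[3pt]
a correction and a short proof}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Trust region methods repeatedly minimize a quadratic model over the intersection of a ball and a polyhedron. Vu, Poirion, D'Ambrosio and Liberti bracket the optimal value of this subproblem between those of two randomly projected problems. As printed, their theorem is false, because it needs one Gaussian matrix to have two incompatible normalizations. We show that it holds, with the stated error terms, once each projected problem has its own normalization and one absolute constant is changed. We also show that neither the common normalization nor the printed constant can be kept. The proof of the corrected theorem is short and self-contained, and its only concentration inequality is the chi-squared tail bound.
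\end{abstract}

\section{Introduction}

In derivative free optimization, a Trust Region (TR) method replaces the objective by a model, which it minimizes near the current iterate. After scaling, each step asks for an optimal solution $x^*$ of the \emph{TR subproblem}
\begin{equation}\label{TR}
\min\,\{f(x)=x^\top Qx+c^\top x \;|\; Ax\le b,\ \|x\|\le 1,\ x\in\R^n\}.
\end{equation}
We assume that the feasible set $S^*$ is nonempty and, as in \cite{VPDL}, that the rows $a_1,\dots,a_m$ of $A$ are unit vectors ($m\ge1$). We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Euclidean, spectral and nuclear norms. A scalar added to a vector is added to each component.

For large $n$, Vu, Poirion, D'Ambrosio and Liberti \cite{VPDL} (see also \cite{IPCO}) draw a random matrix $P\in\R^{d\times n}$ with $d\ll n$ and consider the \emph{projected problems}
\begin{align}
&\min\,\{f(P^\top u)\;|\;AP^\top u\le b,\ \|u\|\le 1-\eps,\ u\in\R^d\},\tag{$Q^-_\eps$}\\
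&\min\,\{f(P^\top u)\;|\;AP^\top u\le b+\eps,\ \|u\|\le 1+\eps,\ u\in\R^d\}.\tag{$Q^+_\eps$}
\end{align}
Let $u^\pm$ be optimal solutions and let $x^\pm=P^\top u^\pm$. Feasibility of $(Q^-_\eps)$ is a standing assumption in \cite{VPDL}. Accordingly, every assertion about $x^-$ below is meant to hold whenever $(Q^-_\eps)$ is feasible.

\subsection{The difficulty\dots}

The main theorem of \cite{VPDL} is Theorem 2.8 there; Theorem 2.4 there is its case $Q=0$. It takes $P$ with independent centered Gaussian entries of standard deviation $1/\sqrt n$, and assumes
\begin{equation}\label{theirs}
d\ge\frac{\log(m/\delta)}{\mathcal C_0\eps^2},\qquad
n\ge\frac{(d+1)\log(2d/\delta)}{\mathcal C_1\eps^2}
\end{equation}
for universal constants $\mathcal C_0>1$ and $\mathcal C_1>\frac14$. It asserts that each of the following has probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $x^-$ is feasible for \eqref{TR};
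\item[(ii)] $f(x^-)\ \ge\ f(x^*)\ \ge\ f(x^+)-3\eps\|Q\|_*-\eps\|c\|$.
\end{itemize}

The argument for (i) quotes the estimate $PP^\top\approx I$, which needs entries of variance $1/n$. The argument for the second inequality in (ii) quotes the Johnson--Lindenstrauss property $\|Px\|\approx\|x\|$, which needs variance $1/d$. The conflict affects the statement itself: by Proposition \ref{false}, no random matrix chosen independently of the data satisfies it.

The second of these arguments is also laborious. It passes from norms to inner products by polarization, then to linear systems, then to quadratic forms by expanding $x^\top P^\top PQP^\top Px$ in singular vectors, each of which is controlled separately. This costs a failure probability proportional to the rank of $Q$, which \eqref{theirs} does not pay for. Later work on quadratic programs without the ball constraint \cite{DLPV,FPT} uses variance $1/d$, but keeps this route and the rank factor; see \cite[Lemma 2.11 and Theorem 3.9]{FPT}.

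\subsection{\dots and how to get around it}

Throughout, $G$ is a $d\times n$ matrix with independent $\mathcal N(0,1)$ entries, and $\eps,\delta\in(0,1)$. The printed statement cannot be proved. In Theorem \ref{main} we prove (i) and (ii) after two changes.
\begin{enumerate}
\item We use $P=G/\sqrt n$ in $(Q^-_\eps)$ and $P=G/\sqrt d$ in $(Q^+_\eps)$. Equivalently, the matrix of \cite{VPDL} is kept in both problems, and the radius in the relaxation $(Q^+_\eps)$ is multiplied by $\sqrt{n/d}$.
\item We use \eqref{theirs} in the explicit form
\begin{align}
d&\ge 18\,\eps^{-2}\log(8m/\delta),\label{condd}\\
n&\ge \eps^{-2}(d+1)\log(2d/\delta).\label{condn}
\end{align}
These follow from \eqref{theirs} with $\mathcal C_0=1/72$ and $\mathcal C_1=1$ whenever $m/\delta\ge2$, that is, unless $m=1$ and $\delta>\frac12$. The printed range $\mathcal C_0>1$ is impossible under any normalization (Proposition \ref{constant}).
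\end{enumerate}

The simplification comes from the choice of test point. Instead of $Px^*$, we use the multiple of it whose image under $P^\top$ is \emph{exactly} $x^*$ plus a small multiple of a Gaussian vector. The constraints and the objective can then be read off directly. No polarization, bilinear approximation lemma or matrix concentration theorem is needed, and the rank of $Q$ never appears. The complete proof consists of Lemmas \ref{chi} and \ref{point} and Theorems \ref{feas} and \ref{main}. The other results explain the correction and its consequences.

Several ingredients are borrowed. Minimum norm points of a Gaussian embedding with prescribed components along a given subspace were studied by Cartis, Massart and Otemissov \cite{CO,CMO}. Vu et al.\ \cite{VLPRT} apply them to linear programs, along the dominant singular subspace of $A$. Our test point is the same construction along the line through $x^*$. The Chernoff computation and the net argument are standard \cite{DG,Ver}. That a small data-independent subspace misses most of a fixed vector is also well known; see \cite{LP,VLPRT} for lower bounds based on this fact.

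\section{Gaussian projections for linear and quadratic models}

Replacing $Q$ by its symmetric part preserves $f$ and increases neither $\|Q\|_2$ nor $\|Q\|_*$. We therefore write $Q=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$, so that $\|Q\|_*=\sum_j|\lambda_j|$.

\subsection{Approximation results}

The usual chi-squared tail bound survives averaging, with no independence assumption.

\begin{lemma}\label{chi}
Let $X$ be a convex combination of $\chi^2_k$ random variables, possibly dependent, and let $t\ge0$. Each of the events $\sqrt X>\sqrt k+t$ and $\sqrt X<\sqrt k-t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Put $s=1\pm t/\sqrt k$, according to the event. We may assume $s>0$, as otherwise the event is empty. Let $\theta=(1-s^{-2})/2$. By convexity, $\E e^{\theta X}\le(1-2\theta)^{-k/2}=s^k\le e^{k(s-1)}$. Since $\theta$ has the sign of $s-1$, the event implies $\theta X\ge\theta ks^2=k(s^2-1)/2$. By Markov's inequality, its probability is at most $e^{k(s-1)-k(s^2-1)/2}=e^{-t^2/2}$.
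\end{proof}

The next lemma supplies the test point.

\begin{lemma}\label{point}
Assume \eqref{condd}, let $P=G/\sqrt d$, and fix $x$ with $\|x\|\le1$. With probability at least $1-\delta/2$, there is $u\in\R^d$ such that
\[
\|u\|\le(1+\eps)\|x\|,\qquad AP^\top u\le Ax+\eps,\qquad
f(P^\top u)\le f(x)+\eps\|c\|+2\eps\|Q\|_2+\eps^2\|Q\|_*.
\]
\end{lemma}

\begin{proof}
If $x=0$, take $u=0$. Otherwise let $\xi=x/\|x\|$ and write $G=g\xi^\top+H$, where $g=G\xi\sim\mathcal N(0,I_d)$ and $H=G(I-\xi\xi^\top)$ are independent. Conditioning on $g$ shows that $w=H^\top g/\|g\|$ has law $\mathcal N(0,I-\xi\xi^\top)$. We take
\begin{equation}\label{identity}
u=\frac{\sqrt d\,\|x\|}{\|g\|^2}\,g,\qquad\text{so that}\qquad
P^\top u=x+\rho w\quad\text{with}\quad\rho=\frac{\|x\|}{\|g\|}.
\end{equation}

Let $t=\eps\sqrt d/(1+\eps)$ and consider the $m+3$ inequalities
\[
\|g\|\ge\sqrt d-t,\qquad a_i^\top w\le t\ \ (i\le m),\qquad
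\nabla f(x)^\top w\le t\|\nabla f(x)\|,\qquad
\sum_j|\lambda_j|(v_j^\top w)^2\le t^2\|Q\|_*.
\]
With $L=\log(8m/\delta)>2$, condition \eqref{condd} gives $t\ge\frac32\sqrt{2L}\ge1+\sqrt{2L}$. For a fixed unit vector $v$, the variable $v^\top w$ is centered normal with variance at most $1$, so its square is bounded by a $\chi^2_1$ variable. Apply Lemma \ref{chi} with $k=d$ to the first inequality and with $k=1$ to the others. Each fails with probability at most $e^{-(t-1)^2/2}\le\delta/(8m)$, so all hold with probability at least $1-\delta/2$.

Suppose they do. Since $\sqrt d-t=\sqrt d/(1+\eps)=t/\eps$, the first gives $\|u\|\le(1+\eps)\|x\|$ and $\rho t\le\eps$. Hence $AP^\top u=Ax+\rho Aw\le Ax+\eps$, and
\[
f(P^\top u)-f(x)=\rho\,\nabla f(x)^\top w+\rho^2w^\top Qw\le\eps\|\nabla f(x)\|+\eps^2\|Q\|_*.
\]
Finally, $\|\nabla f(x)\|=\|2Qx+c\|\le2\|Q\|_2+\|c\|$.
\end{proof}

\subsection{Subproblems with linear models}

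The positive results for linear models are the case $Q=0$ of Section \ref{quad}. Here we use linear models to justify our two changes. The proofs in Section \ref{quad} do not depend on this subsection. We begin with the normalization.

\begin{proposition}\label{false}
For every random matrix $P\in\R^{d\times n}$ there is a fixed instance with $Q=0$ and $m=1$ such that, if $P$ is used in both projected problems, then both are feasible and
\[
\mathsf{Prob}\,[\,\text{\rm(i) and (ii) hold}\,]\le\frac{(1+\eps)^2}{(1-\eps)^4}\cdot\frac dn.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the row space of $P$. Its trace is at most $d$, so some coordinate vector $c$ has $\E\|\Pi c\|^2\le d/n$. Take $f(x)=c^\top x$ and the single linear constraint $c^\top x\le0$. Then $u=0$ is feasible in both projected problems, $f(x^*)=-1$, and $f(x^\pm)=-(1\pm\eps)\|Pc\|$. Now (ii) implies $\|Pc\|\ge(1-\eps)/(1+\eps)$, while (i) implies
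\[
(1-\eps)\|Pc\|=-c^\top x^-=-(\Pi c)^\top x^-\le\|\Pi c\|.
\]
Together they force $\|\Pi c\|^2\ge(1-\eps)^4/(1+\eps)^2$, and Markov's inequality concludes.
\end{proof}

For $\delta=\frac14$, the printed theorem makes this probability at least $\frac12$. Fixing $\eps$ and $d$ and letting $n\to\infty$ refutes it, whatever the constants in \eqref{theirs} and whatever the variance of the entries. We turn to the constant $\mathcal C_0$.

\begin{proposition}\label{constant}
Let $\mathcal C_0>\frac12$, $\mathcal C_1>0$ and $\delta=\frac12$. There are $\eps>0$ and a sequence of linear instances satisfying \eqref{theirs} for which, with probability tending to $1$, the second inequality in {\rm(ii)} fails for all $P=\sigma G$ with $\sigma>0$.
\end{proposition}

\begin{proof}
Choose $\eps\le\frac13$ with $(1+5\eps)^2<2\mathcal C_0<\eps^{-2}$. Let $d\to\infty$, let $m=\lfloor\frac12e^{\mathcal C_0\eps^2d}\rfloor$, and let $n>m$ satisfy \eqref{theirs}. Take $f(x)=-x_n$ and the constraints $x_1,\dots,x_m\le0$. The inequality in question says that $x^+_n\ge1-\eps$, while $x^+_i\le\eps$ for $i\le m$. So, if $g_1,\dots,g_n$ are the columns of $G$, it implies that the unit vector $y=u^+/\|u^+\|$ satisfies $g_i^\top y\le\eps\|g_n\|/(1-\eps)$ for all $i\le m$.

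By Lemma \ref{chi} and $me^{-d/2}\to0$, with probability tending to $1$ we have $\|g_n\|\le(1+\eps)\sqrt d$ and $\|g_i\|\le2\sqrt d$ for all $i\le m$. Fix an $\eps^2$-net of the unit sphere of $\R^d$ with at most $(3/\eps^2)^d$ points. Since $(1+\eps)/(1-\eps)\le1+3\eps$, the net point $v$ nearest to $y$ then satisfies
\[
g_i^\top v\le\tau:=\eps(1+5\eps)\sqrt d\qquad\text{for all }i\le m.
\]
The probability that some net point does so is at most $(3/\eps^2)^de^{-mp}$, where $p=\mathsf{Prob}[\mathcal N(0,1)>\tau]=e^{-(1+o(1))\tau^2/2}$. By the choice of $\eps$, the product $mp$ grows exponentially in $d$, so this bound tends to $0$.
\end{proof}

\subsection{Subproblems with quadratic models}\label{quad}

We treat feasibility first, then the bounds on the optimal value, and then the gap.

\begin{theorem}\label{feas}
Assume \eqref{condd} and \eqref{condn}, and let $P=G/\sqrt n$. With probability at least $1-\delta/2$, we have $P^\top u\in S^*$ for every feasible point $u$ of $(Q^-_\eps)$.
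\end{theorem}

\begin{proof}
It suffices to show that $(1-\eps)\|G\|_2\le\sqrt n$. Let $N$ be a maximal $\eps$-separated subset of the unit sphere of $\R^d$. Comparing volumes and using \eqref{condd}, we get $|N|\le(3/\eps)^d\le d^{d/2}$. By Lemma \ref{chi} with $k=n$, we have $\|G^\top v\|\le(1+\eps)\sqrt n$ for all $v\in N$, except with probability at most
\[
d^{d/2}e^{-\eps^2n/2}\le d^{d/2}\Big(\frac{\delta}{2d}\Big)^{(d+1)/2}\le\frac\delta2 .
\]
Take unit vectors $p,q$ with $Gq=\|G\|_2\,p$, and $v\in N$ with $\|v-p\|\le\eps$. Then $v^\top p\ge1-\eps^2$, so $(1-\eps^2)\|G\|_2\le v^\top Gq\le(1+\eps)\sqrt n$. Divide by $1+\eps$.
\end{proof}

The corrected main theorem now follows at once.

\begin{theorem}\label{main}
Assume \eqref{condd} and \eqref{condn}. Use $P=G/\sqrt n$ to define $(Q^-_\eps)$ and $x^-$, and $P=G/\sqrt d$ to define $(Q^+_\eps)$ and $x^+$. With probability at least $1-\delta$, problem $(Q^+_\eps)$ is feasible and both of the following hold:
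\begin{itemize}
\item[\rm(i)] $x^-$ is feasible for \eqref{TR};
\item[\rm(ii)] $f(x^-)\ \ge\ f(x^*)\ \ge\ f(x^+)-3\eps\|Q\|_*-\eps\|c\|$.
\end{itemize}
Moreover, $3\eps\|Q\|_*$ may be replaced by the smaller quantity $2\eps\|Q\|_2+\eps^2\|Q\|_*$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Theorem \ref{feas} and of Lemma \ref{point} for $x=x^*$ both hold. The former gives (i), and hence $f(x^-)\ge f(x^*)$. The latter gives a feasible point of $(Q^+_\eps)$ of value at most $f(x^*)+\eps\|c\|+2\eps\|Q\|_2+\eps^2\|Q\|_*$.
\end{proof}

Theorems 2.6 and 2.9 of \cite{VPDL} go on to compare $f(x^-)$ with $f(x^+)$ in terms of the \emph{fullness} $r$ of $S^*$, the largest radius of a ball contained in it. The two ends of the bracket in Theorem \ref{main} need not be close, and no data-independent choice of $P$ can remedy this. Indeed, in the instance of Proposition \ref{false} we have $r=\frac12$ and $f(x^*)=-1$, whereas every point of $S^*$ in the row space of $P$ has value at least $-\|\Pi c\|$, and $\E\|\Pi c\|\le\sqrt{d/n}$.

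The comparison does hold when both problems use $G/\sqrt d$. In that case $x^-$ satisfies $Ax^-\le b$ but may leave the unit ball. The idea of moving $u^+$ towards an interior point is from \cite{VPDL}. Lemma \ref{point} provides this point directly, so no lemma on the fullness of the projected set is needed.

\begin{theorem}\label{gap}
Assume \eqref{condd}, $\eps\le\frac12$ and $r>0$, and use $P=G/\sqrt d$ in both projected problems. With probability at least $1-\delta$, problem $(Q^-_\eps)$ is feasible if $r\ge2\eps$, and whenever it is feasible,
\[
f(x^+)\le f(x^-)\le f(x^+)+\frac\eps r\,\big(36\|Q\|_*+9\|c\|\big).
\]
\end{theorem}

\begin{proof}
The first inequality holds because $(Q^+_\eps)$ relaxes $(Q^-_\eps)$. The center $x_0$ of a ball of radius $r$ in $S^*$ satisfies $Ax_0\le b-r$ and $\|x_0\|\le1-r$. With probability at least $1-\delta/2$, Lemma \ref{point} gives $u_0$ with $AP^\top u_0\le b+\eps-r$ and $\|u_0\|\le1+\eps-r$.

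Let $\mu=2\eps/r$. If $\mu\le1$, then $\hat u=(1-\mu)u^++\mu u_0$ is feasible for $(Q^-_\eps)$. If $\mu>1$, let $\hat u$ be any feasible point of $(Q^-_\eps)$. All these points lie in the ball $\|u\|\le\frac32$, so in both cases $\|\hat u-u^+\|\le3\mu=6\eps/r$.

On that ball, $u\mapsto f(P^\top u)$ is Lipschitz with constant $3\|PQP^\top\|_2+\|Pc\|$. By Lemma \ref{chi} with $k=d$ and $t=0.4\sqrt d$,
\[
\|PQP^\top\|_2\le\sum_j|\lambda_j|\,\|Pv_j\|^2\le2\|Q\|_*\qquad\text{and}\qquad\|Pc\|\le\tfrac32\|c\|,
\]
except with probability at most $2e^{-0.08d}\le\delta/4$. Hence
\[
f(x^-)\le f(P^\top\hat u)\le f(x^+)+\frac{6\eps}{r}\Big(6\|Q\|_*+\frac32\|c\|\Big).\qedhere
\]
\end{proof}

For $Q=0$ this is the bound of \cite[Theorem 2.6]{VPDL}, with $9$ in place of $18$. The proof of \cite[Theorem 2.9]{VPDL} normalizes $\|Q\|_2=1$, but $\|Q\|_2$ cannot replace $\|Q\|_*$ in Theorem \ref{gap}. For $Q=-I$, $c=0$ and the single constraint $x_1\le0$, the gap equals $4\eps\|P\|_2^2$, which tends to infinity in probability as $n\to\infty$ with $d$ fixed.

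\section*{Conclusion}

The main theorem of \cite{VPDL} is false as printed. It becomes true, with the same error terms and the same order of projected dimension, when the two projected problems are normalized separately. It then follows from the identity \eqref{identity}, a net argument and one scalar tail bound. What cannot be recovered is the conclusion that a small data-independent subspace contains a nearly optimal feasible point of a general TR subproblem.

\end{document}
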